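# A P-Matrix Theorem and a Wide Neighborhood Interior-Point Algorithm for Non-monotone Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we extend the theory of P-matrices and $P_*(\kappa)$-matrices to the cone of real positive semidefinite matrices. We prove that three properties of a linear operator $\mathcal Q$ are equivalent: its semidefinite complementarity problem has a unique solution for every constant term, depending Lipschitz continuously on that term; $U\mathcal Q(U)$ has an eigenvalue outside $(-\infty,0]$ for every $U\ne0$; and all "staircase" principal minors of $\mathcal Q$ are positive. This gives a determinantal characterization of strong regularity for nonlinear problems. The same eigenvalues define a handicap $\kappa$, which is zero for monotone problems and finite for all the operators above. From a feasible start in a wide neighborhood, a Nesterov–Todd algorithm needs $O((1+\kappa)\sqrt n\log\varepsilon^{-1})$ iterations. Conversely, its step sizes are bounded away from zero, uniformly over constant terms and points of the neighborhood, only if $\kappa$ is finite.

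**Keywords** Semidefinite complementarity problem · P-matrix · Strong regularity · Handicap · Wide neighborhood

**Mathematics Subject Classification** 90C22 · 90C33 · 90C51

## 1 Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with a fixed block-diagonal structure, and let $U\cdot V=\mathrm{Tr}(UV)$. A single block gives $\mathcal S^n$, the case of main interest, and blocks of order one give $\mathbb R^n$. For a linear operator $\mathcal Q:\mathcal S\to\mathcal S$ and $C\in\mathcal S$, consider the semidefinite linear complementarity problem (SDLCP)

$$S=\mathcal Q(X)+C,\qquad X\succeq0,\quad S\succeq0,\quad X\cdot S=0.\tag{1.1}$$

The operator is *monotone* if $U\cdot\mathcal Q(U)\ge0$ for all $U$. We call it *well-posed* if (1.1) has exactly one solution for every $C$ and this solution is a Lipschitz function of $C$.

Kojima et al. [1] developed interior-point methods (IPMs) for monotone SDLCPs. Ai and Zhang [2] obtained the short-step iteration bound in a wide neighborhood for monotone problems on $\mathbb R^n$, and Li and Terlaky [3] did so for semidefinite optimization. Pirhaji et al. [4] proved the bound $O(\sqrt n\log\varepsilon^{-1})$ for convex quadratic semidefinite optimization (CQSDO), measuring centrality by the Schatten 1-norm of a positive part. All of these analyses use monotonicity.

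On $\mathbb R^n$, it is well understood how far one can go without it. A matrix is well-posed exactly when its principal minors are positive, and exactly when it reverses the sign of no nonzero vector [5–7]. Robinson [8] characterized strong regularity of nonlinear problems through these P-matrices. Kojima et al. [9] introduced the larger class $P_*$ for IPMs, and Väliaho [10] identified it with the sufficient matrices. Potra [11] extended the Ai–Zhang method to this class. Recently, Ma et al. [12] expressed its parameter $\kappa$ by a matrix norm and obtained iteration bounds with square-root dependence on $\kappa$.

For semidefinite blocks, the known analogues of these properties are not equivalent. Gowda and Song [13] showed that their P-property does not imply uniqueness. Gowda et al. [14] showed that positivity of the minors on faces of the cone is necessary for well-posedness, but it is not sufficient. Chen and Qi [15] and Chua and Yi [16] gave sufficient conditions, and Yang and Yuan [17] characterized uniqueness for one second-order cone.

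Pang et al. [18] characterized strong regularity through all limiting Jacobians of the normal map together with its topological index. Sun [19] gave an explicit criterion for optimization problems, and Ma and Sun [20] proved equivalence with the Aubin property. On the algorithmic side, the standard non-monotone class is the Cartesian $P_*(\kappa)$ class of Luo and Xiu [21]. On a single block, it contains only monotone operators.

Motivated by the positive part used in [4], we introduce

$$\psi(U,V):=\frac12\sum_{i=1}^n\big(|\lambda_i(UV)|+\mathrm{Re}\,\lambda_i(UV)\big).\tag{1.2}$$

For commuting $U,V$ this is $\|(UV)^+\|_1$. In general the eigenvalues are complex. We prove the following results.

1. $\mathcal Q$ is well-posed if and only if $\psi(U,\mathcal Q(U))>0$ for all $U\ne0$, and if and only if its staircase minors are positive (Theorem 3.1). These are its principal minors on the positive spectral subspaces of Lyapunov operators.
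2. Robinson's criterion holds for nonlinear semidefinite complementarity problems, with staircase minors in place of principal minors (Theorem 3.2).
3. The inequality $U\cdot\mathcal Q(U)+4\kappa\psi(U,\mathcal Q(U))\ge0$ defines a class containing all monotone, Cartesian $P_*$ and well-posed operators. On this class, a wide neighborhood algorithm needs $O((1+\kappa)\sqrt n\log\varepsilon^{-1})$ iterations from a feasible point of the neighborhood. From a sufficiently large infeasible start, it needs $O((1+\kappa)^3n\log\varepsilon^{-1})$ iterations if a solution exists (Theorems 4.1 and 5.1).
4. Outside this class, the step sizes of the algorithm have no uniform positive lower bound (Theorem 5.2).

The main difficulty is the sufficiency of the minors. On $\mathbb R^n$ it follows from multilinearity of the determinant. This argument fails for matrices, and we replace it by a topological induction. As on $\mathbb R^n$, the number $\kappa$ may be exponential in the input length, and on $\mathbb R^n$ our dependence on $\kappa$ is weaker than that of [12].

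Section 2 establishes the properties of $\psi$. Section 3 proves the P-matrix theorem and its local form. Section 4 defines the handicap and the algorithm, which is analyzed in Sect. 5. Examples are given in Sect. 6 and conclusions in Sect. 7.

## 2 Preliminaries

We write $U\circ V=(UV+VU)/2$, and $M=M^++M^-$ for the spectral splitting with $M^+\succeq0\succeq M^-$. The Frobenius and Schatten 1-norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. Operators on $\mathcal S$ carry the norm $\|\cdot\|$ induced by $\|\cdot\|_F$, and $\mathcal I$ is the identity operator. For $T,W\in\mathcal S$ with $W\succ0$, let

$$L_T(Z):=TZ+ZT,\qquad\mathcal P_W(Z):=WZW.$$

Both operators are self-adjoint, and $\mathcal P_{e^T}=e^{L_T}$.

A *frame* is an orthonormal basis $q_1,\dots,q_n$ of $\mathbb R^n$ in which each vector is supported in one block. Pairs $(i,j)$ always refer to indices in a common block. The matrices $F_{ij}=q_iq_j^T+q_jq_i^T$, $i\le j$, form an orthogonal basis of $\mathcal S$. If $T=\sum t_iq_iq_i^T$, then $L_T(F_{ij})=(t_i+t_j)F_{ij}$.

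The *scaling* of a pair $(U,V)$ by $W\succ0$ is

$$\hat U:=W^{-1/2}UW^{-1/2},\qquad\hat V:=W^{1/2}VW^{1/2}.\tag{2.1}$$

It preserves the eigenvalues of $UV$. For $X,S\succ0$, the Nesterov–Todd (NT) scaling [22] is given by the unique $W\succ0$ with $WSW=X$, that is, with $\hat X=\hat S$.

**Lemma 2.1** (Lemmas 2.1, 2.2 and 2.5 in [4]) *Let $U,V\in\mathcal S$, $X,S\succ0$ and $t\in\mathbb R$. Then*

$$\|(U+V)^+\|_1\le\|U^+\|_1+\|V^+\|_1,\qquad\|U\circ V\|_1\le\|U\|_F\|V\|_F,$$

$$\|(tI-X^{1/2}SX^{1/2})^+\|_1\le\|(tI-X\circ S)^+\|_1.$$

The function $\psi$ is continuous and additive over blocks, and $\psi(U,V)\ge\max\{U\cdot V,0\}$. The next lemma relates it to scalings. Its proof is the minimal vector argument of Kempf and Ness [23].

**Lemma 2.2** *For all $U,V\in\mathcal S$, we have $\inf_{W\succ0}\|\hat U+\hat V\|_F^2=4\psi(U,V)$.*

**Proof** Since $\hat U\cdot\hat V=\sum\mathrm{Re}\,\lambda_i(UV)$, we must show that

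$$\inf_{W\succ0}\big(\|\hat U\|_F^2+\|\hat V\|_F^2\big)=2\sum|\lambda_i(UV)|.$$

By polar decomposition, the infimum may be taken over the orbit $\{(PUP^T,P^{-T}VP^{-1})\}$, where $P$ is nonsingular and block-diagonal. It is attained at a point $(U_0,V_0)$ of the closure of this orbit. The closure is invariant, and $U_0V_0$ has the same eigenvalues as $UV$.

Differentiating along $P=e^{tH}$ gives $H\cdot(U_0^2-V_0^2)=0$ for all $H\in\mathcal S$. Thus $B:=U_0^2=V_0^2$ commutes with $U_0$ and $V_0$, and

$$(U_0V_0)^T(U_0V_0)=B^2=(U_0V_0)(U_0V_0)^T.$$

Hence $U_0V_0$ is normal, and $2\sum|\lambda_i(UV)|=2\,\mathrm{Tr}B=\|U_0\|_F^2+\|V_0\|_F^2$. □

**Lemma 2.3** *If $X,S,X',S'\succeq0$, then $\psi(X-X',S-S')\le X\cdot S+X'\cdot S'$.*

**Proof** By continuity, assume that all four matrices are positive definite. In the NT scaling of $(X+X',S+S')$ we have $\hat X-\hat S'=\hat S-\hat X'$. Therefore Lemma 2.2 gives

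$$\psi(X-X',S-S')\le(\hat X-\hat S')\cdot(\hat S-\hat X')=X\cdot S+X'\cdot S'-\hat X\cdot\hat X'-\hat S\cdot\hat S'.$$

The last two inner products are nonnegative. □

A pair $X,S\succeq0$ with $X\cdot S=0$ is *complementary*. Let $\mathcal D$ be the set of differences of two complementary pairs, and put

$$\mathcal R_0:=\{(U,-\mathcal P_W^{-1}U):U\in\mathcal S,\ W\succ0\},\qquad\mathcal R:=\{(U,V):\psi(U,V)=0\}.$$

Thus $\mathcal R$ is the closed cone of pairs for which all eigenvalues of $UV$ lie in $(-\infty,0]$.

**Lemma 2.4** *We have $\mathcal R_0\subseteq\mathcal D\subseteq\mathcal R$, and $\mathcal R_0$ is dense in $\mathcal R$.*

**Proof** A pair in $\mathcal R_0$ has a scaling of the form

$$(\hat U,-\hat U)=(\hat U^+,-\hat U^-)-(-\hat U^-,\hat U^+).$$

Scalings preserve complementarity, so $\mathcal R_0\subseteq\mathcal D$. Lemma 2.3 gives $\mathcal D\subseteq\mathcal R$.

Now fix $(U,V)$ and $W\succ0$. Let $u,v$ be the $(i,j)$ entries of $U,V$ in an eigenframe of $W$, and let $a=\sqrt{w_iw_j}$, where $w_i,w_j$ are the corresponding eigenvalues. The $(i,j)$ entry of $\hat U+\hat V$ is $u/a+av$. Since $a^{-2}+a^2\ge1$, the distance of $(u,v)$ from the line $u/a+av=0$ is at most $|u/a+av|$. Hence $\mathrm{dist}((U,V),\mathcal R_0)\le\|\hat U+\hat V\|_F$ for every $W$. Lemma 2.2 completes the proof. □

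## 3 The P-Matrix Theorem for SDLCPs

For $T\in\mathcal S$, let $\mathcal S_T^+$ be the sum of the eigenspaces of $L_T$ with positive eigenvalues, and let $\Pi_T$ be the orthogonal projector onto it. In an eigenframe of $T$,

$$\mathcal S_T^+=\mathrm{span}\{F_{ij}:t_i+t_j>0\}.$$

When the $t_i$ are sorted, these positions form a staircase in each block.

**Definition 3.1** The *staircase minors* of $\mathcal Q$ are the determinants of the operators $\Pi_T\mathcal Q:\mathcal S_T^+\to\mathcal S_T^+$, for $T\in\mathcal S$. The determinant on the zero space is 1.

There are finitely many staircase shapes, and the frame ranges over a compact set. For $\mathcal S=\mathbb R^n$, we obtain the usual principal minors.

Let $\sigma(x)=e^x/(1+e^x)$, and let $\mathcal E$ be the closure of $\{\sigma(L_H):H\in\mathcal S\}$. It is a compact connected set of self-adjoint operators with spectrum in $[0,1]$. For commuting $T,H\in\mathcal S$, define

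$$E(T,H):=\lim_{s\to\infty}\sigma(L_{sT+H})\in\mathcal E.$$

This operator is the identity on $\mathcal S_T^+$, equals $\sigma(L_H)$ on $\ker L_T$, and is zero on $\mathcal S_{-T}^+$. In particular, $\Pi_T=\lim_{s\to\infty}E(T,-sI)$ belongs to $\mathcal E$.

**Lemma 3.1** (i) *$\mathcal R=\{(EZ,EZ-Z):E\in\mathcal E,\ Z\in\mathcal S\}$.*

(ii) *Every element of $\mathcal E$ has the form $E(T,H)$.*

**Proof** For $E=\sigma(L_H)$ and $W=e^H$, we have $E-\mathcal I=-\mathcal P_W^{-1}E$. These operators therefore produce exactly the pairs $(U,V)\in\mathcal R_0$, with $Z=U-V$. Part (i) follows from Lemma 2.4 and the compactness of $\mathcal E$.

For (ii), let $E=\lim\sigma(L_{H^k})$, and let $h^k\in\mathbb R^n$ list the eigenvalues of $H^k$. Pass to a subsequence along which the eigenframes converge and each $h_i^k+h_j^k$ converges in $[-\infty,\infty]$. Let $J$ be the set of pairs with a finite limit.

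Write $h^k=t^k+y^k$, where $t^k$ is the orthogonal projection of $h^k$ onto $\{t:t_i+t_j=0,\ (i,j)\in J\}$. The map $y\mapsto(y_i+y_j)_{(i,j)\in J}$ is injective on the orthogonal complement, so $y^k$ converges to some $y$. For $(i,j)\notin J$, the sums $t_i^k+t_j^k$ and $h_i^k+h_j^k$ thus have the same infinite limit. In the limit frame, take $H=\mathrm{diag}(y)$ and $T=\mathrm{diag}(t^k)$ for one large $k$. □

Define

$$d(E):=\det(\mathcal I-E+\mathcal QE).$$

The numbers $d(\Pi_T)$ are the staircase minors. The following lemma is the central step of the paper.

**Lemma 3.2** *If all staircase minors of $\mathcal Q$ are positive, then $d(E)>0$ for all $E\in\mathcal E$.*

**Proof** We use induction on the number $r$ of eigenvalues of $E$ in $(0,1)$, counted with multiplicity. By Lemma 3.1, $E=E(T,H)$ with $r=\dim\ker L_T$. Fix $T$, and set

$$\mathcal K:=\ker L_T,\qquad\mathcal C:=\{H\in\mathcal S:HT=TH\}.$$

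If $r=0$, then $E=\Pi_T$. If $r=1$, then $d(E)$ is an affine function of the eigenvalue of $E$ on $\mathcal K$. The values 0 and 1 of this eigenvalue give $\Pi_T$ and $\Pi_{T+\delta I}$ for small $\delta>0$. Hence $d(E)>0$ in both cases.

Let $r\ge2$. Partition $\mathcal Q$, using the subscripts $+$ for $\mathcal S_T^+$ and $0$ for $\mathcal K$. Since $\det\mathcal Q_{++}>0$, the Schur complement $\mathcal Q':=\mathcal Q_{00}-\mathcal Q_{0+}\mathcal Q_{++}^{-1}\mathcal Q_{+0}$ is defined. For $H\in\mathcal C$ and $W=e^H$, the space $\mathcal K$ is invariant under $L_H$ and $\mathcal P_W$. Block elimination gives

$$d(E(T,H))=\det\mathcal Q_{++}\cdot\det\big(\sigma(L_H)|_{\mathcal K}\big)\cdot\det\big(\mathcal Q'+\mathcal P_W^{-1}|_{\mathcal K}\big).\tag{3.1}$$

Let $\Omega$ be the set of unit vectors $U\in\mathcal K$ such that

$$\mathcal Q'U+\mathcal P_W^{-1}U=0\tag{3.2}$$

for some positive definite $W\in\mathcal C$. We call such a $W$ a *witness* for $U$. We show that $\Omega$ is empty.

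*Step 1: $\Omega$ is closed.* Consider the linear space $\mathcal L:=\{L_H|_{\mathcal K}:H\in\mathcal C\}$ and its closed subset

$$\mathcal B:=\{L\in\mathcal L:\det(\mathcal Q'+e^{-L})=0\}.$$

Suppose that $\mathcal B$ is unbounded. Then the corresponding operators $E(T,H)$ have a limit point in $\mathcal E$ with fewer than $r$ eigenvalues in $(0,1)$. By (3.1), $d$ vanishes there, contrary to the induction hypothesis. So $\mathcal B$ is compact, and hence $\Omega$ is closed.

*Step 2: if $W$ is a witness for $U$, and $\hat U=W^{-1/2}UW^{-1/2}$, then the map $\mathcal L\to\mathcal K$, $L\mapsto L\hat U$, is injective.* For $H\in\mathcal C$, put $W_H:=W^{1/2}e^HW^{1/2}\in\mathcal C$. Then

$$\mathcal P_{W_H}^{-1}=\mathcal P_W^{-1/2}e^{-L_H}\m\mathcal P_W^{-1/2}.\tag{3.3}$$

If $L_H\hat U=0$, then every $W_{sH}$, $s\in\mathbb R$, is a witness for $U$. By the compactness of $\mathcal B$, the operators $e^{-sL_H}|_{\mathcal K}$ remain bounded for $s\in\mathbb R$. As $L_H$ is self-adjoint, $L_H|_{\mathcal K}=0$.

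*Step 3: $\Omega$ is open in the unit sphere of $\mathcal K$.* We first show that $\dim\mathcal L\ge r$, working in one block at a time. Let $p_t$ be the multiplicity of $t$ as an eigenvalue of $T$ in this block. An element of $\mathcal K$ consists of a symmetric matrix $Z_0$ of order $p_0$ and of matrices $Z_t$ of size $p_t\times p_{-t}$ for $t>0$. An element of $\mathcal C$ consists of symmetric matrices $H_t$ of order $p_t$, and it acts by

$$Z_t\mapsto H_tZ_t+Z_tH_{-t}.$$

For $t=0$, the action vanishes only if $H_0=0$. For $t>0$ with $p=p_t\ge1$ and $q=p_{-t}\ge1$, it vanishes only if $(H_t,H_{-t})=(hI,-hI)$ for a scalar $h$. This pair therefore contributes

$$\tfrac12p(p+1)+\tfrac12q(q+1)-1\ge pq$$

to $\dim\mathcal L$. Summing gives $\dim\mathcal L\ge r$, so the map in Step 2 is onto.

By (3.3), the derivative of $H\mapsto\mathcal Q'U+\mathcal P_{W_H}^{-1}U$ at $H=0$ is $H\mapsto-\mathcal P_W^{-1/2}L_H\hat U$. It maps $\mathcal C$ onto $\mathcal K$. By the implicit function theorem, (3.2) remains solvable when $U$ is perturbed in $\mathcal K$.

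*Step 4: $\Omega$ is not the whole sphere.* In an eigenframe of $T$, the space $\mathcal K$ contains two distinct basis matrices $F_{ij}$ and $F_{kl}$. Label them so that $k\notin\{i,j\}$. Suppose that $U=F_{ij}/\|F_{ij}\|_F$ has a witness $W$. Put $g=W^{1/2}q_k$ and $H=gg^T\in\mathcal C$. Since $Uq_k=0$, we have $\hat Ug=0$, and so $L_H\hat U=0$.

On the other hand, $q_l^TF_{kl}g$ is a positive multiple of $q_k^TW^{1/2}q_k>0$. Hence

$$F_{kl}\cdot L_H(F_{kl})=2\|F_{kl}g\|^2>0.$$

This contradicts Step 2.

Since $r\ge2$, the unit sphere of $\mathcal K$ is connected, and therefore $\Omega=\emptyset$. By (3.1), $d(E(T,H))$ has no zero for $H\in\mathcal C$. It tends to $d(\Pi_T)>0$ along $H=-sI$, so it is positive on all of $\mathcal C$. □

We can now state the main theorem.

**Theorem 3.1** *For a linear operator $\mathcal Q:\mathcal S\to\mathcal S$, the following are equivalent.*

(i) *$\mathcal Q$ is well-posed.*

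(ii) *For every $U\ne0$, the matrix $U\mathcal Q(U)$ has an eigenvalue outside $(-\infty,0]$.*

(iii) *All staircase minors of $\mathcal Q$ are positive.*

(iv) *For every operator in some neighborhood of $\mathcal Q$, problem (1.1) has at most one solution for each $C$.*

*In this case, the least Lipschitz constant of $C\mapsto X$ in the Frobenius norm is*

$$\ell=\sup_{W\succ0}\|(\mathcal Q+\mathcal P_W^{-1})^{-1}\|.\tag{3.4}$$

**Proof** Condition (ii) says that the graph of $\mathcal Q$ meets $\mathcal R$ only at the origin. By Lemma 3.1(i), this means that $d$ has no zero on $\mathcal E$. As $\mathcal E$ is connected and $d(0)=1$, condition (ii) implies (iii). Lemma 3.2 gives the converse.

Assume (ii). By compactness and homogeneity, there is $c>0$ such that

$$\|U\|_F+\|V\|_F\le c\|V-\mathcal QU\|_F,\qquad(U,V)\in\mathcal R.\tag{3.5}$$

The map $Z\mapsto(Z^+,-Z^-)$ is a bijection from $\mathcal S$ onto the complementary pairs. Under it, (1.1) becomes

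$$\Phi(Z):=-Z^--\mathcal Q(Z^+)=C.$$

By (3.5) and $\mathcal D\subseteq\mathcal R$, we have $\|Z-Z'\|_F\le c\|\Phi(Z)-\Phi(Z')\|_F$. By invariance of domain, the range of $\Phi$ is open. It is also a cone containing 0, so it equals $\mathcal S$. This proves (i). Inequality (3.5) persists, with a larger constant, under small perturbations of $\mathcal Q$, which proves (iv).

Assume (i). Every complementary pair solves (1.1) with $C=S-\mathcal QX$. Hence $\ell$ is the least constant such that $\|U\|_F\le\ell\|V-\mathcal QU\|_F$ on $\mathcal D$. By Lemma 2.4, it is also the least such constant on $\mathcal R$ and on $\mathcal R_0$. This gives (ii) and (3.4).

Finally, suppose that $(U,\mathcal QU)\in\mathcal R$ with $U\ne0$. Choose $(U',V')\in\mathcal R_0$ arbitrarily close to it. A small rank-one perturbation of $\mathcal Q$ maps $U'$ to $V'$. Since $(U',V')\in\mathcal D$, the perturbed problem has two solutions for some $C$. Thus (iv) implies (ii). □

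The equivalence of (i) and (iv) is in the spirit of the radius theorems of [24]. The explicit conditions (ii) and (iii) are the new content.

### 3.1 Strong Regularity

Let $G:\mathcal S\to\mathcal S$ be continuously differentiable, and suppose that $\bar X$ and $\bar S=G(\bar X)$ are complementary. Put $\mathcal Q=G'(\bar X)$. The solution $\bar X$ is *strongly regular* [8] if, for all $C$ near $\bar C=\bar S-\mathcal Q\bar X$, problem (1.1) has exactly one solution in a fixed neighborhood of $\bar X$, and this solution is Lipschitz in $C$.

Choose a frame in which

$$\bar X=\mathrm{diag}(X_1,0,0),\qquad\bar S=\mathrm{diag}(0,0,S_3),$$

with $X_1,S_3$ diagonal and positive definite. Partition all matrices accordingly. Let $\mathcal S_a$ consist of the $U\in\mathcal S$ with $U_{22}=U_{23}=U_{33}=0$, and let $\mathcal S_b$ consist of those supported in the $(2,2)$ part. The latter is again a space of block-diagonal symmetric matrices. Let $\Sigma(U)$ be the symmetric matrix with $(1,3)$ part $X_1^{-1}U_{13}S_3$, whose only other nonzero part is the transpose of this one.

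**Theorem 3.2** *The solution $\bar X$ is strongly regular if and only if $\mathcal Q_{aa}+\Sigma$ is nonsingular on $\mathcal S_a$ and the operator*

$$\mathcal Q_{bb}-\mathcal Q_{ba}(\mathcal Q_{aa}+\Sigma)^{-1}\mathcal Q_{ab}$$

*on $\mathcal S_b$ has positive staircase minors.*

**Proof** Let $\mathcal T$ be the closed cone of all limits of $(X-X',S-S')/t$, where $t>0$ and both complementary pairs tend to $(\bar X,\bar S)$.

Strong regularity gives a bound $\|U\|_F\le c\|V-\mathcal QU\|_F$ on $\mathcal T$, so the graph of $\mathcal Q$ meets $\mathcal T$ only at 0. Conversely, if the intersection is trivial, compactness gives $\|Z-Z'\|_F\le c\|\Phi(Z)-\Phi(Z')\|_F$ near $\bar X-\bar S$. Invariance of domain then gives strong regularity.

We claim that $\mathcal T$ is described by

$$V_{11}=V_{12}=0,\quad U_{23}=U_{33}=0,\quad V_{13}=-X_1^{-1}U_{13}S_3,\quad\psi(U_{22},V_{22})=0.\tag{3.6}$$

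Let $(U,V)\in\mathcal T$. Passing to the limit in $(X-X')S+X'(S-S')=0$ gives $U\bar S+\bar XV=0$, which is the linear part of (3.6). It follows that $UV$ is block upper triangular with middle diagonal block $U_{22}V_{22}$. Since $\mathcal T\subseteq\mathcal R$, the last condition holds as well.

For the reverse inclusion, Lemma 2.4 allows us to assume that $(U_{22},V_{22})=(Y,R)-(Y',R')$ for complementary pairs in $\mathcal S_b$. Let $K$ be skew-symmetric with zero diagonal parts and

$$K_{12}=-X_1^{-1}U_{12},\qquad K_{13}=-X_1^{-1}U_{13},\qquad K_{23}=V_{23}S_3^{-1}.$$

For small $t>0$, the pairs

$$\big(e^{tK}\mathrm{diag}(X_1+tU_{11},tY,0)e^{-tK},\ e^{tK}\mathrm{diag}(0,tR,S_3+tV_{33})e^{-tK}\big)$$

and $(\bar X+tY',\bar S+tR')$ are complementary. Their difference is $t(U,V)+O(t^2)$, which proves the claim.

By (3.6), $(U,\mathcal QU)\in\mathcal T$ if and only if $U=U_a+U_b\in\mathcal S_a\oplus\mathcal S_b$ and

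$$(\mathcal Q_{aa}+\Sigma)U_a+\mathcal Q_{ab}U_b=0,\qquad\psi(U_b,\mathcal Q_{ba}U_a+\mathcal Q_{bb}U_b)=0.$$

These conditions force $U=0$ exactly when $\mathcal Q_{aa}+\Sigma$ is nonsingular and its Schur complement satisfies Theorem 3.1(ii). □

## 4 Interior-Point Algorithm for $P_*(\kappa)$ Problems

To cover CQSDO as well, let $\mathcal M\subseteq\mathcal S\times\mathcal S$ be a subspace with $\dim\mathcal M=\dim\mathcal S$, and let $\mathcal A$ be a translate of $\mathcal M$. We seek a complementary pair in $\mathcal A$. For (1.1), $\mathcal M$ is the graph of $\mathcal Q$. For CQSDO with constraint matrices $A_i$, it is

$$\{(U,V):A_i\cdot U=0\text{ for all }i,\ V-\mathcal QU\in\mathrm{span}\{A_i\}\}.$$

**Definition 4.1** The *handicap* of $\mathcal M$ is the least $\kappa\ge0$ such that

$$U\cdot V+4\kappa\,\psi(U,V)\ge0,\qquad(U,V)\in\mathcal M.\tag{4.1}$$

It is infinite if no such $\kappa$ exists. The handicap of $\mathcal Q$ is that of its graph.

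On $\mathbb R^n$, inequality (4.1) is the $P_*(\kappa)$ condition of [9]. Monotone problems, including CQSDO, have $\kappa=0$. The Cartesian condition [21] replaces $\psi$ by the sum over blocks of $\max\{U_j\cdot V_j,0\}$, so it implies (4.1).

By Lemma 2.2, condition (4.1) is equivalent to

$$\|\hat U\|_F^2+\|\hat V\|_F^2\le(1+2\kappa)\|\hat U+\hat V\|_F^2,\qquad(U,V)\in\mathcal M,\ W\succ0.\tag{4.2}$$

It is also equivalent to

$$\|\hat U-\hat V\|_F^2\le(1+4\kappa)\|\hat U+\hat V\|_F^2,\qquad(U,V)\in\mathcal M,\ W\succ0.\tag{4.3}$$

These are matrix counterparts of the norm characterization in [12].

**Theorem 4.1** *Let $\mathcal Q$ be well-posed, and put $\chi=\ell\|\mathcal Q\|$. Then*

$$\|U\|_F^2\le4\ell(1+\chi)\,\psi(U,\mathcal QU)\quad\text{for all }U,\tag{4.4}$$

*and $\kappa\le\chi(1+\chi)$. Moreover, the well-posed operators form the interior of the set of operators with finite handicap.*

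**Proof** Fix $W\succ0$, and let $\mathcal G=(\mathcal Q+\mathcal P_W^{-1})^{-1}$, so that $\|\mathcal G\|\le\ell$ by (3.4). For $V=\mathcal QU$, we have $U=\mathcal G\mathcal P_W^{-1/2}(\hat U+\hat V)$. Furthermore,

$$\|\mathcal G\mathcal P_W^{-1/2}\|^2=\|\mathcal G\mathcal P_W^{-1}\mathcal G^*\|=\|(\mathcal I-\mathcal G\mathcal Q)\mathcal G^*\|\le(1+\chi)\ell.$$

Taking the infimum over $W$ gives (4.4). The bound on $\kappa$ follows from $-U\cdot\mathcal QU\le\|\mathcal Q\|\|U\|_F^2$.

The well-posed operators form an open set, by Theorem 3.1(iv). If $\mathcal Q$ is not well-posed, the last part of the proof of Theorem 3.1 gives operators arbitrarily close to $\mathcal Q$ whose graphs contain a nonzero $(U',V')\in\mathcal R_0$. Such a pair has $U'\cdot V'<0=\psi(U',V')$, so these operators have infinite handicap. □

Fix $\tau\in(0,\frac14]$ and $\beta\in(0,\frac12]$. For $\mu>0$, define

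$$\mathcal N_1(\mu):=\left\{(X,S):X,S\succ0,\ \|(\tau\mu I-X^{1/2}SX^{1/2})^+\|_1\le\beta\tau\mu,\ X\cdot S\le n\mu\right\}.$$

For feasible points and $\mu=X\cdot S/n$, this is the neighborhood of [4]. We keep $\mu$ as a separate parameter in order to allow infeasible starts.

At a point of $\mathcal N_1(\mu)$, use its NT scaling and put $M:=\tau\mu I-\hat X^2$. For a weight $\omega\in[\sqrt n,n]$, the search direction is defined by

$$(X,S)+2(\Delta X,\Delta S)\in\mathcal A,\qquad\Delta\hat X+\Delta\hat S=R:=\hat X^{-1}(M^-+\omega M^+).\tag{4.5}$$

If $\kappa<\infty$, then (4.2) shows that $(U,V)\mapsto\hat U+\hat V$ is a bijection from $\mathcal M$ onto $\mathcal S$. So (4.5) has a unique solution. At a feasible point, with $\omega=\sqrt n$, it is the direction used in [4]. Set

$$X(\alpha)=X+\alpha\Delta X,\qquad S(\alpha)=S+\alpha\Delta S,\qquad\mu(\alpha)=(1-\alpha/2)\mu.$$

A step of size $\alpha$ multiplies the displacement from $\mathcal A$ by $1-\alpha/2$.

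**Algorithm 1** Wide neighborhood algorithm for $P_*(\kappa)$ problems

- **Step 0.** Choose $\varepsilon>0$, the parameters $\tau,\beta,\omega$, a number $\mu=\mu^0>\varepsilon/n$, and $(X,S)=(X^0,S^0)\in\mathcal N_1(\mu^0)$.
- **Step 1.** If $n\mu\le\varepsilon$, stop.
- **Step 2.** Solve (4.5). Find the largest $\bar\alpha\in\{1,\frac12,\frac14,\dots\}$ with $(X(\bar\alpha),S(\bar\alpha))\in\mathcal N_1(\mu(\bar\alpha))$.
- **Step 3.** Replace $(X,S,\mu)$ by $(X(\bar\alpha),S(\bar\alpha),\mu(\bar\alpha))$, and return to Step 1.

The algorithm does not need to know $\kappa$.

## 5 Analysis and the Choice of the Step Size

The step size analysis follows the pattern of [2–4], with (4.2) in place of monotonicity. Let $(X,S)\in\mathcal N_1(\mu)$, and write

$$\Gamma:=\tfrac12\big(\|\Delta\hat X\|_F^2+\|\Delta\hat S\|_F^2\big).$$

The eigenvalues $\lambda_i$ of $\hat X^2$ are at least $(1-\beta)\tau\mu$. Hence

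$$\|R\|_F^2\le\sum_i\lambda_i+\frac{\omega^2(\beta\tau\mu)^2}{(1-\beta)\tau\mu}\le(n+\beta\tau\omega^2)\mu\le\frac98\omega^2\mu.\tag{5.1}$$

**Lemma 5.1** *If $0\le\alpha\le1/\omega$ and $\alpha\Gamma\le\omega\beta\tau\mu/2$, then $(X(\alpha),S(\alpha))\in\mathcal N_1(\mu(\alpha))$.*

**Proof** By (4.5),

$$\tau\mu I-\hat X(\alpha)\circ\hat S(\alpha)=(1-\alpha)M^-+(1-\alpha\omega)M^+-\alpha^2\Delta\hat X\circ\Delta\hat S.$$

Using $\mu(\alpha)\le\mu$ and Lemma 2.1, we obtain

$$\|(\tau\mu(\alpha)I-\hat X(\alpha)\circ\hat S(\alpha))^+\|_1\le(1-\alpha\omega)\beta\tau\mu+\alpha^2\Gamma\le\beta\tau\mu(\alpha).$$

In particular, $\hat X(\alpha)\circ\hat S(\alpha)\succ0$, so both factors are nonsingular. The same holds for every smaller $\alpha$, and continuity gives $X(\alpha),S(\alpha)\succ0$. The last inequality of Lemma 2.1 now gives the 1-norm condition.

Finally, since $\omega\le n$,

$$\begin{aligned}X(\alpha)\cdot S(\alpha)&\le(1-\alpha)n\mu+\alpha\tau n\mu+\alpha\omega\beta\tau\mu+\alpha^2\Gamma\\&\le\left(1-\alpha+\tfrac\alpha4+\tfrac\alpha8+\tfrac\alpha{16}\right)n\mu\le n\mu(\alpha).\end{aligned}$$

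□

**Lemma 5.2** *Assume that $\kappa<\infty$.*

(i) *If $(X^0,S^0)\in\mathcal A$ and $\omega=\sqrt n$, then $\Gamma\le\frac9{16}(1+2\kappa)n\mu$ at every iteration.*

(ii) *Suppose that a solution satisfies $X^*,S^*\preceq\zeta I$. If $X^0=S^0=\zeta I$, $\mu^0=\zeta^2$ and $\omega=n$, then $\Gamma\le9(1+4\kappa)^3n^2\mu/\tau$ at every iteration.*

**Proof** In case (i), $(\Delta X,\Delta S)\in\mathcal M$, so the bound follows from (4.2) and (5.1).

In case (ii), let $\nu=\mu/\mu^0$ and

$$(\tilde X,\tilde S)=\nu(X^0,S^0)+(1-\nu)(X^*,S^*).$$

Then $(X-\tilde X,S-\tilde S)\in\mathcal M$. Since $X^*S^*=0$, we have $X^*+S^*\preceq\zeta I$, and hence $\tilde X\cdot\tilde S\le\nu n\zeta^2=n\mu$. By (4.1) and Lemma 2.3,

$$\nu(X\cdot S^0+X^0\cdot S)\le X\cdot\tilde S+\tilde X\cdot S\le(1+4\kappa)(X\cdot S+\tilde X\cdot\tilde S)\le2(1+4\kappa)n\mu.$$

Put $U=\frac\nu2(X^0-X^*)\succeq0$ and $V=\frac\nu2(S^0-S^*)\succeq0$. Then $(\Delta X+U,\Delta S+V)\in\mathcal M$ by (4.5). Moreover,

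$$\|\hat U\|_F+\|\hat V\|_F\le\mathrm{Tr}(\hat U+\hat V)\le\frac{U\cdot S+X\cdot V}{\lambda_{\min}(\hat X)}\le\eta:=(1+4\kappa)n\sqrt{2\mu/\tau}.$$

Also, $\|R\|_F\le\eta$ by (5.1). Inequality (4.2) and the triangle inequality give

$$\sqrt{2\Gamma}\le\sqrt{1+2\kappa}\,(\|R\|_F+\eta)+\eta\le3\sqrt{1+4\kappa}\,\eta,$$

which is the required bound. □

### 5.1 Iteration Bound

**Theorem 5.1** *Let $\mathcal M$ have handicap $\kappa<\infty$. Under the assumptions of Lemma 5.2(i), Algorithm 1 returns a feasible pair $X,S\succ0$ with $X\cdot S\le\varepsilon$ in at most*

$$\left\lceil\frac{5(1+2\kappa)\sqrt n}{\beta\tau}\log\frac{n\mu^0}\varepsilon\right\rceil$$

*iterations. Under those of Lemma 5.2(ii), it stops in at most*

$$\left\lceil\frac{72(1+4\kappa)^3n}{\beta\tau^2}\log\frac{n\mu^0}\varepsilon\right\rceil$$

*iterations. Then $X\cdot S\le\varepsilon$, and the distance to $\mathcal A$ is at most $\varepsilon/(n\mu^0)$ times its initial value.*

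**Proof** By Lemmas 5.1 and 5.2, every $\alpha\le\alpha_0$ is admissible, where, in the two cases,

$$\alpha_0=\frac{8\beta\tau}{9(1+2\kappa)\sqrt n}\qquad\text{and}\qquad\alpha_0=\frac{\beta\tau^2}{18(1+4\kappa)^3n}.$$

Thus $\bar\alpha\ge\alpha_0/2$. After $k$ iterations, $\mu\le(1-\alpha_0/4)^k\mu^0$, and the distance to $\mathcal A$ has been multiplied by $\mu/\mu^0$. □

**Corollary 5.1** *Let $\mathcal Q$ be well-posed, let $X^*$ solve (1.1), and fix $\tau$ and $\beta$. From a feasible point of $\mathcal N_1(\mu^0)$, Algorithm 1 with $\omega=\sqrt n$ reaches $\|X-X^*\|_F^2\le4\ell(1+\chi)\varepsilon$ in $O((1+\chi)^2\sqrt n\log(n\mu^0/\varepsilon))$ iterations.*

**Proof** Combine Theorems 4.1 and 5.1. By Lemma 2.3, $\psi(X-X^*,\mathcal Q(X-X^*))\le X\cdot S$, so (4.4) applies. □

The class cannot be enlarged if the steps are to have a uniform positive length, even when we require only that they stay in the cone.

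**Theorem 5.2** *Fix $\mathcal M$ and $\alpha_*>0$. Suppose that, for every translate $\mathcal A$, every $\mu>0$ and every $(X,S)\in\mathcal A\cap\mathcal N_1(\mu)$, system (4.5) has a solution with $X(\alpha_*),S(\alpha_*)\succeq0$. Then*

$$1+4\kappa\le64n/\alpha_*^2.$$

**Proof** Fix $W\succ0$ and $\mu=1$. Choose any $\hat X=\hat S$ with $\sqrt\tau I\prec\hat X\prec I$, and let $\mathcal A$ pass through the corresponding unscaled pair $(X,S)$. This pair lies in $\mathcal N_1(1)$, its NT scaling is $W$, and $R=\tau\hat X^{-1}-\hat X$.

As $\hat X$ varies, $R$ takes every value with $-(1-\tau)I\prec R\prec0$. The map $(U,V)\mapsto\hat U+\hat V$ on $\mathcal M$ is therefore onto, and hence bijective.

By assumption, $\Delta\hat X,\Delta\hat S\succeq-I/\alpha_*$. Their sum is negative definite, so both are also bounded above by $I/\alpha_*$. Hence

$$\|\Delta\hat X-\Delta\hat S\|_F\le2\sqrt n/\alpha_*.$$

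Every $R'$ with $\|R'\|_F=\frac12$ is the difference of the two attainable right-hand sides $-\frac38I\pm\frac12R'$. By linearity,

$$\|\hat U-\hat V\|_F\le\frac{8\sqrt n}{\alpha_*}\|\hat U+\hat V\|_F\qquad\text{on }\mathcal M.$$

Since $W$ was arbitrary, (4.3) gives the result. □

## 6 Examples

**Example 6.1** On $\mathcal S^2$, the proper nonzero staircase subspaces are the lines spanned by rank-one matrices and their orthogonal complements. By Jacobi's formula for complementary minors, Theorem 3.1 says that $\mathcal Q$ is well-posed if and only if $\det\mathcal Q>0$ and

$$qq^T\cdot\mathcal Q(qq^T)>0,\qquad qq^T\cdot\mathcal Q^{-1}(qq^T)>0\qquad\text{for all }q\ne0.$$

Let $\mathcal Q(U)=AUA^T$, where $A$ is the rotation by $\theta\in(\pi/4,\pi/2)$. The determinant is 1, and both expressions equal $\cos^2\theta$ for unit $q$. So $\mathcal Q$ is well-posed. It is not monotone, since $U\cdot\mathcal QU=\cos2\theta\,\|U\|_F^2$ for traceless $U$.

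In contrast, $\mathcal Q(U)=\frac32\mathrm{Tr}(U)I-U$ has minors $\frac12$ and $2$ on the nonzero faces. Its remaining staircase minor is $-\frac12$, so it is not well-posed.

**Example 6.2** On $\mathcal S^n$, let $\mathcal Q(U)=AUA^T$, where the symmetric part $A_s$ of $A$ is positive definite. Let $\rho$ be the spectral norm of $A_s^{-1/2}(A-A_s)A_s^{-1/2}$. We claim that, in every dimension,

$$1+4\kappa\le34\max\{1,\rho^2\}.$$

In any scaling, $\hat V=B\hat UB^T$ with $B=W^{1/2}AW^{1/2}$. The numerical range of $B$ lies in the sector $|\arg z|\le\arctan\rho$. For $z,w$ in this sector, $g(x)=(1-x)/(1+x)$ satisfies $|g(zw)|\le\max\{1,\rho\}$.

The theorem of Crouzeix and Palencia [25] states that $\|f(B)\|\le(1+\sqrt2)\max\|f(z)\|$, with the maximum over the numerical range of $B$. It holds for every matrix-valued rational $f$ without poles there. Apply it first to $w\mapsto g(zw)$ and then to $z\mapsto g(zB)$. This gives

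$$\|g(B\otimes B)\|\le(1+\sqrt2)^2\max\{1,\rho\}.$$

Since $\hat U-\hat V=g(B\otimes B)(\hat U+\hat V)$, the claim follows from (4.3). For bounded $\rho$, the feasible algorithm thus keeps the bound $O(\sqrt n\log\varepsilon^{-1})$, although $\mathcal Q$ need not be monotone.

**Example 6.3** Unique solvability alone does not give a finite handicap. On $\mathcal S^2\times\mathbb R$, let

$$U=\begin{bmatrix}a&b\\b&c\end{bmatrix},\qquad\mathcal Q_1(U)=\begin{bmatrix}-2b&a-c\\a-c&2b+c\end{bmatrix},\qquad\mathcal Q(U,u)=(\mathcal Q_1(U),\,u+2b).$$

We have $U\cdot\mathcal Q_1U=c^2$, so $\mathcal Q_1$ is monotone. If $\psi(U,\mathcal Q_1U)=0$, then $c=0$ and both eigenvalues of $U\mathcal Q_1(U)$ vanish. Its determinant is then $b^2(a^2+4b^2)$, so $b=0$.

The difference $U$ of two solutions for $\mathcal Q_1$ therefore has $b=c=0$. Monotonicity also gives $XS'=X'S=0$, so $U\mathcal Q_1(U)=0$, which forces $a=0$. Existence follows by invariance of domain, as in Theorem 3.1, and $u$ is then determined uniquely. Hence (1.1) has exactly one solution for every $C$.

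However, for $(a,b,c,u)=(1,t,t^2,-t)$, the product of $(U,u)$ and its image has eigenvalues $t^4$, $0$ and $-t^2$. Letting $t\to0$ in (4.1) shows that $\kappa=\infty$.

## 7 Concluding Remarks

We have shown that the principal minor, sign reversal and well-posedness characterizations of P-matrices remain equivalent on real semidefinite cones. Principal minors are replaced by staircase minors, and componentwise products by eigenvalues of matrix products. The same eigenvalues identify the problems on which the wide neighborhood method has uniformly positive step sizes. For these problems, its feasible version needs $O((1+\kappa)\sqrt n\log\varepsilon^{-1})$ iterations.

Two questions remain. One is whether the square-root dependence on $\kappa$ obtained in [12] extends to semidefinite blocks. The other is to find a description of finite handicap in terms of solution sets, as Väliaho's theorem does on $\mathbb R^n$. Example 6.3 shows that uniqueness is not enough.
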